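# THE ORDER OF EFRON'S AND RUBIN'S BOOTSTRAPS IN THE APPROXIMATION OF A DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proper Bayesian bootstrap approximates a Dirichlet process by a step of Efron's type followed by a step of Rubin's type. Sampling from a Pólya urn takes the same steps in the reverse order. We ask whether the order matters. For every resample size, every Dirichlet parameter and every linear functional whose integrand has a finite third moment, the two plans have the same first three moments, and the first is smaller than the second in the 4-convex order. Hence the proper Bayesian bootstrap is at least as accurate as the urn on convex test functions with a convex second derivative. Under a fourth moment condition we also find the sharp bound on the discrepancy for test functions with a bounded fourth derivative.

*Key words and phrases:* Bootstrap techniques, Dirichlet process, Pólya urn, higher order convexity.

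## 1. Introduction

The resampling plan of Muliere and Secchi (1996), now called the proper Bayesian bootstrap, approximates a Dirichlet process $\mathcal D(wG_0)$ in two steps. A sample of size $m$ is drawn from $G_0$, as in Efron (1979), and is then given Dirichlet weights, as in Rubin (1981). In their Example 4.1 the plan is checked against the empirical distribution of $m$ draws from a Pólya urn (Blackwell and MacQueen (1973), Lo (1988)), with almost identical results. The urn is made of the same two steps in the opposite order: a Dirichlet process first, and then a sample from it. This raises the question whether the two bootstraps commute and, if they do not, which should come first.

We prove that they commute up to the third moment and that beyond it their commutator has a sign. Let $\psi$ have a convex second derivative. Under a third moment condition, the expected value of $\psi$ at a linear functional is never larger under the proper Bayesian bootstrap than under the urn. If $\psi$ is also convex, the exact value lies below both. No asymptotics are involved.

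Earlier work concerns the two plans separately, or one step at a time. Ishwaran and Zarepour (2002) study the convergence of the first plan, and Catalano and Lavenant (2024) bound the error of each in a metric on laws of random measures. Hjort (1991) compares one step of Efron's type with a Dirichlet process, and there the third moments already differ. Letac and Piccioni (2018) show that Dirichlet means decrease in convex order as $w$ grows.

The closest work is in approximation theory. When $G_0$ has two atoms and $m=w$, our two steps are the Bernstein and Beta operators, and Lupaş (1995) asked for an estimate of their commutator. Gonska *et al.* (2006) used the agreement of the first three moments to bound it by a fourth order modulus of smoothness, which gives $O(m^{-2})$ on smooth functions; see also Acu and Raşa (2016). We obtain its sign on 4-convex functions and the sharp constant, of order $m^{-3}$. To our knowledge the sign is new even in this special case.

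In Section 2 we decompose the Dirichlet step into single reinforcements and exchange Efron's step with each of them. Section 3 contains the comparison of the two plans and its consequences. Two illustrations are given in Section 4.

We close this section with some conventions. Distribution functions are identified with probability measures, and $\phi_h(F)=\int h\,dF$ for a Borel function $h$. A Dirichlet distribution may have null parameters, the corresponding coordinates being 0. A function $\psi$ on an interval is *4-convex* if it is continuous and has a convex second derivative in the interior. For smooth $\psi$ this means $\psi^{(4)}\ge0$. The stochastic order generated by these functions is studied by Denuit *et al.* (1998).

## 2. Resampling and reinforcement

Let $S$ be the simplex of probability vectors in $\Re^d$, $d\ge2$, with vertices $e_1,\dots,e_d$. Given $p\in S$, let $Y,Z_1,Z_2,\dots$ be i.i.d. random vertices, equal to $e_a$ with probability $p_a$. For a polynomial $\Phi$ on $S$, an integer $m\ge1$, $w>0$ and $0\le x\le1$, set

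$$B_m\Phi(p)=E\,\Phi\Big(\frac{Z_1+\dots+Z_m}{m}\Big),\qquad D_w\Phi(p)=E\,\Phi(V),\qquad T_x\Phi(p)=E\,\Phi\big((1-x)p+xY\big),$$

where $V$ is Dirichlet with parameter $wp$. Thus $B_m$ is Efron's step, $D_w$ is Rubin's step with total mass $w$, and $T_x$ reinforces one randomly drawn point. These operators are positive, fix the constants and map polynomials to polynomials. In a product, the leftmost step is performed first.

The Dirichlet law with parameter $wp$ is the mixture, with weights $p_a$, of those with parameters $wp+e_a$. Hence $D_w=T_{1/(w+1)}D_{w+1}$ and, with $x_i=1/(w+i)$,

$$D_w=T_{x_1}\cdots T_{x_j}D_{w+j}.\tag{2.1}$$

Since $E|V-p|^2\le1/(w+1)$ and $\Phi$ is Lipschitz on $S$, as $j\to\infty$,

$$D_{w+j}\Phi\to\Phi\quad\text{and}\quad T_{x_1}\cdots T_{x_j}\Phi\to D_w\Phi\qquad\text{uniformly on }S.\tag{2.2}$$

This is the urn construction of Blackwell and MacQueen (1973).

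Call a vector $e_a-e_b$ an *edge direction*, and write $\partial_u$ for the derivative along $u$. Let $\mathcal K$ be the cone of polynomials $\Phi$ such that

$$\partial_u^2\partial_v^2\Phi\ge0\quad\text{on }S\text{ for all edge directions }u,v,$$

the case $u=v$ included. If $\psi$ is a polynomial which is 4-convex on an interval containing $h_1,\dots,h_d$, then $\Phi(p)=\psi(\langle h,p\rangle)$ belongs to $\mathcal K$, because

$$\partial_u^2\partial_v^2\Phi=\langle h,u\rangle^2\langle h,v\rangle^2\,\psi^{(4)}(\langle h,p\rangle).$$

The three steps do not preserve this special form, but they do preserve the cone.

LEMMA 2.1. *The operators $T_x$, $B_m$ and $D_w$ map $\mathcal K$ into itself.*

PROOF. For $u=e_a-e_b$, let $U_u$ be uniform on the segment $[e_b,e_a]$ and put $A_u\Phi(p)=E\,\Phi((1-x)p+xU_u)$. Differentiating $T_x\Phi(p)=\sum_l p_l\Phi((1-x)p+xe_l)$ gives

$$\partial_uT_x\Phi=\{(1-x)T_x+xA_u\}\partial_u\Phi .$$

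Moreover $\partial_vA_u\Phi=(1-x)A_u\partial_v\Phi$. Therefore

$$\partial_u^2\partial_v^2T_x\Phi=(1-x)^3\{(1-x)T_x+2xA_u+2xA_v\}\,\partial_u^2\partial_v^2\Phi\ge0.$$

Similarly, $\partial_uB_m\Phi(p)=E\,\partial_u\Phi((Z_1+\dots+Z_{m-1}+U_u)/m)$. On iterating, $\partial_u^2\partial_v^2B_m\Phi$ vanishes for $m<4$, and for $m\ge4$ it equals

$$\frac{m(m-1)(m-2)(m-3)}{m^4}\,E\,\partial_u^2\partial_v^2\Phi\Big(\frac{Z_1+\dots+Z_{m-4}+U_u+U_u'+U_v+U_v'}{m}\Big)\ge0,$$

with independent copies of the uniform variables.

Finally, membership of a polynomial in $\mathcal K$ is equivalent to the nonnegativity of the corresponding fourth order finite differences. This property passes to uniform limits, so the assertion for $D_w$ follows from (2.2). □

LEMMA 2.2. *Let $c>0$ and let $f$ be a polynomial with $f(s)=f(c-s)$ and $f^{(4)}\ge0$ on $[0,c]$. Then $f(s)=g(s(c-s))$ with $g$ convex on $[0,c^2/4]$.*

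PROOF. By symmetry, $f(c/2+z)=\gamma(z^2)$ for a polynomial $\gamma$, and $f'(c/2)=f'''(c/2)=0$. Thus $f'''\ge0$ on $[c/2,c]$, so that $f'$ is convex there and vanishes at $c/2$. It follows that $2\gamma'(z^2)=f'(c/2+z)/z$ is nondecreasing for $0<z\le c/2$. Hence $\gamma$ is convex on $[0,c^2/4]$, and we take $g(t)=\gamma(c^2/4-t)$. □

The next inequality is the main step of the paper.

THEOREM 2.1. *For every $m\ge1$, $0\le x\le1$ and $\Phi\in\mathcal K$,*

$$B_mT_x\Phi\le T_xB_m\Phi .$$

PROOF. Let $\xi_1,\dots,\xi_m$ be independent Bernoulli variables with mean $x$, independent of the random vertices. Then

$$T_xB_m\Phi(p)=E\,\Phi\Big(\frac1m\sum_{i=1}^m[\xi_iY+(1-\xi_i)Z_i]\Big),\tag{2.3}$$

while, by exchangeability,

$$B_mT_x\Phi(p)=E\,\Phi\Big(\frac{1-x}{m}\sum_{i=1}^mZ_i+xZ_l\Big)\qquad\text{for any }l\le m.\tag{2.4}$$

For $m=1$ both equal $E\,\Phi(Z_1)$. Let $m\ge2$ and assume the theorem for $m-1$. Put

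$$\beta=\frac{1-x}{m},\qquad c=x+2\beta,\qquad f(s)=E\,\Phi\Big(sZ_1+(c-s)Z_2+\beta\sum_{i=3}^mZ_i\Big).$$

The polynomial $f$ satisfies the hypotheses of Lemma 2.2, because $Z_1,Z_2$ are exchangeable and $Z_1-Z_2$ is an edge direction or zero. The points $0$, $\beta$ and $1/m$ lie in $[0,c]$. By (2.4), $B_mT_x\Phi(p)=f(\beta)$. We bound (2.3) from below by conditioning on $\xi_1$.

*The case $\xi_1=0$.* The first summand in (2.3) is $Z_1$, which is independent of the others. Given $Z_1$, the polynomial $q\mapsto\Phi(Z_1/m+(m-1)q/m)$ belongs to $\mathcal K$. By the induction hypothesis and (2.4), the conditional expectation given $\xi_1=0$ is at least

$$E\,\Phi\Big(\frac{Z_1}{m}+\beta\sum_{i=2}^mZ_i+\frac{(m-1)x}{m}Z_2\Big)=f(1/m).\tag{2.5}$$

*The case $\xi_1=1$.* The conditional expectation is $E\,\Psi(\xi_2,\dots,\xi_m)$, where

$$\Psi(t_2,\dots,t_m)=E\,\Phi\Big(\frac1m\Big\{Y+\sum_{i=2}^m[t_iY+(1-t_i)Z_i]\Big\}\Big),\qquad 0\le t_i\le1 .$$

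This function is symmetric, and $\partial^4\Psi/\partial t_i^2\partial t_l^2\ge0$ since $\Phi\in\mathcal K$. Define

$$N_i=x\,\Psi|_{t_i=1}+(1-x)\,\Psi|_{t_i=0}-\Psi|_{t_i=x}.$$

By Taylor's formula, $N_i$ is the integral of $\partial^2\Psi/\partial t_i^2$ with respect to $t_i$ against a nonnegative kernel. It is therefore convex in each of the remaining variables separately. Replace the $\xi_i$ by $x$ one at a time, as in Lindeberg's method, and then apply Jensen's inequality one variable at a time:

$$E\,\Psi(\xi_2,\dots,\xi_m)-\Psi(x,\dots,x)=\sum_{i=2}^mE\,N_i(\xi_2,\dots,\xi_{i-1},x,\dots,x)\ge(m-1)N_2(x,\dots,x).$$

In $\Psi(t,x,\dots,x)$ the vertex $Z_2$ has weight $(1-t)/m$, the vertices $Z_3,\dots,Z_m$ have weight $\beta$, and $Y$ has the remaining weight. Hence $\Psi(t,x,\dots,x)=f((1-t)/m)$, and

$$E\,\Psi(\xi_2,\dots,\xi_m)\ge f(\beta)+(m-1)\{xf(0)+(1-x)f(1/m)-f(\beta)\}.\tag{2.6}$$

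*Conclusion.* Combine (2.5) and (2.6) with weights $1-x$ and $x$, and subtract $f(\beta)$:

$$T_xB_m\Phi(p)-B_mT_x\Phi(p)\ge\lambda_0f(0)+\lambda_1f(1/m)-\lambda f(\beta),\tag{2.7}$$

where

$$\lambda_0=(m-1)x^2,\qquad\lambda_1=(1-x)(1+(m-1)x),\qquad\lambda=1+(m-2)x=\lambda_0+\lambda_1 .$$

At the points $s=0,\ 1/m,\ \beta$, the function $s(c-s)$ takes the values $0,\ \lambda/m^2,\ \lambda_1/m^2$. With $g$ as in Lemma 2.2, the right side of (2.7) is therefore

$$\lambda\Big\{\frac{\lambda_0}{\lambda}\,g(0)+\frac{\lambda_1}{\lambda}\,g\Big(\frac{\lambda}{m^2}\Big)-g\Big(\frac{\lambda_1}{m^2}\Big)\Big\},$$

which is nonnegative because $g$ is convex. □

Efron's step can now be moved through the whole of (2.1).

THEOREM 2.2. *Let $R_j=T_{x_1}\cdots T_{x_j}B_mD_{w+j}$. For every $\Phi\in\mathcal K$,*

$$B_mD_w\Phi=R_0\Phi\le R_1\Phi\le R_2\Phi\le\cdots\le\lim_{j\to\infty}R_j\Phi=D_wB_m\Phi .$$

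PROOF. Since $D_{w+j}=T_{x_{j+1}}D_{w+j+1}$,

$$R_{j+1}\Phi-R_j\Phi=T_{x_1}\cdots T_{x_j}\big(T_{x_{j+1}}B_m-B_mT_{x_{j+1}}\big)D_{w+j+1}\Phi .$$

This is nonnegative by Lemma 2.1 and Theorem 2.1. By the first part of (2.2), $R_j\Phi-T_{x_1}\cdots T_{x_j}B_m\Phi\to0$. The second part, applied to $B_m\Phi$, identifies the limit. □

## 3. A comparison of two bootstrap techniques

Let $G$ be a Dirichlet process $\mathcal D(wG_0)$, with $w>0$ and $G_0$ any distribution on $\Re$. The posterior arising from a prior $\mathcal D(kF_0)$ and a sample with empirical distribution $F_n$ corresponds to $w=n+k$ and $wG_0=kF_0+nF_n$ (Ferguson (1973)).

The proper Bayesian bootstrap produces

$$G_m^*=\sum_{i=1}^mW_i\delta_{X_i^*},$$

where the $X_i^*$ are i.i.d. from $G_0$ and, independently, $(W_1,\dots,W_m)$ is Dirichlet with all parameters equal to $w/m$. Equivalently, given the empirical distribution $F_m^*$ of the $X_i^*$, it is a Dirichlet process $\mathcal D(wF_m^*)$.

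The Pólya urn draws $Y_{j+1}$ from $P_j=(wG_0+\sum_{i\le j}\delta_{Y_i})/(w+j)$. Let $H_m$ be the empirical distribution of $Y_1,\dots,Y_m$. By the theorem of Blackwell and MacQueen (1973), $H_m$ has the law of the empirical distribution of a conditionally i.i.d. sample of size $m$ from $G$.

There are also intermediate plans. Let $G_{m,j}$ be obtained by drawing $j$ times from the urn and then applying the proper Bayesian bootstrap to $\mathcal D((w+j)P_j)$. Thus $G_{m,0}=G_m^*$, and we set $G_{m,\infty}=H_m$. All these random distributions have at most $m$ atoms and expectation $G_0$.

We work under either of two conditions:

- **C$_1$:** $h$ takes values in a compact interval $I$, and $\psi$ is defined on $I$;
- **C$_2$:** $\int|h|^3dG_0<\infty$, and $\psi$ is defined on $I=\Re$.

Under C$_2$ the expectations below may be infinite.

THEOREM 3.1. *Assume* C$_1$ *or* C$_2$*, and let $\psi$ be 4-convex. Then $E\,\psi(\phi_h(G_{m,j}))$ is nondecreasing in $j\in\{0,1,\dots,\infty\}$. In particular,*

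$$E\,\psi(\phi_h(G_m^*))\le E\,\psi(\phi_h(H_m)),\tag{3.1}$$

*and the first three moments of $\phi_h(G_{m,j})$ do not depend on $j$.*

PROOF. Suppose first that $\psi$ is a polynomial and that $h$ takes finitely many values $h_1,\dots,h_d$. Put $p_a=G_0(h=h_a)$ and $\Phi(q)=\psi(\langle h,q\rangle)$. The expectation in question is $R_j\Phi(p)$ for finite $j$ and $D_wB_m\Phi(p)$ for $j=\infty$. So Theorem 2.2 applies.

Under C$_1$, the fourth differences of $\psi$ are nonnegative. Its Bernstein polynomials on $I$ are therefore 4-convex, and they converge uniformly to $\psi$. Also, $h$ is a uniform limit of simple functions with values in $I$. The inequalities pass to both limits.

Under C$_2$, let $\nu$ be the second distributional derivative of the convex function $\psi''$. Then $\psi(s)$ is the sum of a polynomial of degree at most three and

$$\frac16\int_{[0,\infty)}(s-t)_+^3\,\nu(dt)+\frac16\int_{(-\infty,0)}(t-s)_+^3\,\nu(dt).$$

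By Tonelli's theorem it is enough to treat such polynomials and the functions $(s-t)_+^3$ and $(t-s)_+^3$. Each of these satisfies $|\psi(s)-\psi(s')|\le C|s-s'|(1+s^2+s'^2)$. Let $h_r$ be $h$ truncated at $\pm r$. If $Q$ is a random distribution with expectation $G_0$, Jensen's inequality gives

$$E|\phi_{h_r}(Q)-\phi_h(Q)|^3\le\int|h_r-h|^3dG_0\to0 .$$

By Hölder's inequality, the result for $h_r$ passes to $h$.

The last assertion follows by taking $\psi(s)=\pm s,\ \pm s^2,\ \pm s^3$. □

*Remark* 3.1. Inequality (3.1) extends to the Pitman–Yor process with parameters $0<\alpha<1$ and $\theta>-\alpha$. Here $G_m^*$ is the Pitman–Yor process with base $F_m^*$, as in Lijoi *et al.* (2020), and $H_m$ is the empirical distribution of a sample from the process with base $G_0$.

To see this, we use Theorem 3.1 of Dong *et al.* (2006). Let $x$ be Beta$((1-\alpha)/\alpha,(\theta+\alpha)/\alpha)$. Mark each of the Poisson–Dirichlet weights with parameters $(\alpha,\theta+1)$ independently with probability $x$, and merge the marked ones. Their theorem states that the result has parameters $(\alpha,\theta)$. Thus (2.1) holds for the Pitman–Yor step, with each factor replaced by an average of operators $T_x$. The limits (2.2) hold because the expected sum of squared weights is $(1-\alpha)/(1+\theta+j)$. Lemma 2.1 and Theorem 2.1 are preserved by averaging, and the remaining proofs are unchanged.

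The sign in (3.1) allows the size of the discrepancy to be read from one moment. This last deduction is the classical argument for remainders of definite sign (Popoviciu (1945)).

THEOREM 3.2. *Let $h$ have variance $\sigma^2$ and finite fourth central moment $\mu_4$ under $G_0$, and set*

$$\Delta=\frac{w(m-1)(m+w)}{m^3(w+1)(w+2)(w+3)}\,(\mu_4+3\sigma^4).$$

*Assume* C$_1$ *or* C$_2$*. If $\psi\in C^4(I)$ and $L\le\psi^{(4)}\le U$ for finite constants $L,U$, then*

$$\frac{L\Delta}{24}\le E\,\psi(\phi_h(H_m))-E\,\psi(\phi_h(G_m^*))\le\frac{U\Delta}{24}.\tag{3.2}$$

*For $\psi(s)=s^4$ the difference equals $\Delta$.*

PROOF. It suffices to prove the last statement, since (3.2) then follows by applying (3.1) to $\psi(s)-Ls^4/24$ and $Us^4/24-\psi(s)$. As the first three moments agree, we may assume $\int h\,dG_0=0$.

Both random distributions have the form $\sum_iW_i\delta_{X_i^*}$, with atoms i.i.d. from $G_0$ and independent of the weights. For $H_m$ the atoms are the fresh draws from $G_0$ made by the urn. In both cases the fourth moment is

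$$\pi_4\,\mu_4+3\pi_{22}\,\sigma^4,\qquad\pi_4=E\sum_iW_i^4,\qquad\pi_{22}=E\sum_{i\ne l}W_i^2W_l^2 .$$

Write $\varepsilon=1/m$, $\rho=w/m$ and $A=(w+1)(w+2)(w+3)$. For $G_m^*$, the moments of the Dirichlet distribution give

$$A\pi_4=(1+\rho)(2+\rho)(3+\rho),\qquad A\pi_{22}=w(1-\varepsilon)(1+\rho)^2.\tag{3.3}$$

For $H_m$, choose four indices from $\{1,\dots,m\}$ with replacement. Then $\pi_4$ is the probability that the four corresponding balls descend from one fresh draw. Likewise, $\pi_{22}$ is the probability that the first two descend from one fresh draw and the last two from another. Conditioning on the coincidences among the indices gives

$$\begin{aligned}A\pi_4&=\varepsilon^3A+7\varepsilon^2(1-\varepsilon)(w+2)(w+3)+12\varepsilon(1-\varepsilon)(1-2\varepsilon)(w+3)+6(1-\varepsilon)(1-2\varepsilon)(1-3\varepsilon),\\A\pi_{22}&=w(1-\varepsilon)\{\varepsilon^2(w+2)(w+3)+2\varepsilon(1-2\varepsilon)(w+3)+(1-2\varepsilon)(1-3\varepsilon)\}.\end{aligned}$$

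On expanding, each exceeds the corresponding quantity in (3.3) by $\rho(1-\varepsilon)(1+\rho)$. The difference of the fourth moments is therefore $\rho(1-\varepsilon)(1+\rho)(\mu_4+3\sigma^4)/A=\Delta$. □

Taking $h$ to be an indicator, we see that $G_m^*$ and $H_m$ have the same law only in the trivial cases where $m=1$ or $G_0$ is a point mass. The next result shows that the class of test functions in (3.1) cannot be enlarged.

THEOREM 3.3. *Fix $m\ge2$ and $w>0$, and let $h(t)=t$. A continuous function $\psi$ on $\Re$ satisfies* (3.1) *for every $G_0$ with two atoms of mass $1/2$ if and only if it is 4-convex.*

PROOF.

*Sufficiency.* This is contained in Theorem 3.1.

*Necessity.* The hypothesis is invariant under translations of $\psi$. It therefore holds for the convolution $\tilde\psi$ of $\psi$ with any smooth, compactly supported probability density. Suppose that $\tilde\psi^{(4)}$ is negative at some point. Then $\tilde\psi^{(4)}\le U<0$ on a nondegenerate compact interval. Place the two atoms of $G_0$ in this interval, and modify $h$ outside it so that C$_1$ holds. Since $\Delta>0$, (3.2) contradicts (3.1).

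Hence $\tilde\psi^{(4)}\ge0$ for every such convolution, and the fourth distributional derivative of $\psi$ is a nonnegative measure. Its second distributional derivative is then a convex function, so $\psi$ is 4-convex. □

It remains to locate the posterior itself relative to the two plans.

THEOREM 3.4. *Assume* C$_1$ *or* C$_2$*, and let $\psi$ be convex. If $\psi$ is 4-convex, then*

$$E\,\psi(\phi_h(G))\le E\,\psi(\phi_h(G_m^*))\le E\,\psi(\phi_h(H_m)).\tag{3.4}$$

*If $-\psi$ is 4-convex, the same holds with $G_m^*$ and $H_m$ interchanged.*

PROOF. By Theorem 3.1, we need only show that each plan dominates $G$ on convex functions. For $H_m$ this is Jensen's inequality, since $E[\phi_h(H_m)\mid G]=\phi_h(G)$.

For $G_m^*$ we use a standard consequence of the gamma construction of the Dirichlet process. One can write $G=\sum_{i\le m}W_iG^{(i)}$, where $W$ is Dirichlet with parameters $w/m$ and the $G^{(i)}$ are i.i.d. processes $\mathcal D((w/m)G_0)$, independent of $W$. Given these variables, draw $X_i^*$ from $G^{(i)}$, independently for $i=1,\dots,m$. The $X_i^*$ are then i.i.d. from $G_0$ and independent of $W$. The conditional expectation of $\sum_iW_ih(X_i^*)$ is $\phi_h(G)$, and Jensen's inequality applies again. □

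Inequality (3.4) covers the moment generating function and all absolute central moments of order at least three. With $h$ an indicator and $\psi(s)=s^r$, it covers the predictive probability that the next $r$ observations all fall in a given set. For all of these, the proper Bayesian bootstrap is at least as accurate as the urn. The second part of the theorem applies, for instance, to $s^\gamma$ on $[0,1]$ with $2<\gamma<3$, where the preference is reversed.

*Remark* 3.2. Muliere and Secchi also consider the quantiles $\phi_q(F)=\inf\{t:F(t)\ge q\}$. We claim no ordering for a single quantile, but certain averages of quantiles are ordered. Let $G_0$ be supported in $[t_0,t_1]$. Let $J\in C^1[0,1]$ be nondecreasing with $J'$ convex, and put $\psi(s)=\int_0^sJ$. For $F$ supported in $[t_0,t_1]$,

$$\Lambda(F):=\int_0^1J(q)\phi_q(F)\,dq=t_1\psi(1)-\int_{t_0}^{t_1}\psi(F(t))\,dt .$$

Applying (3.4) to the indicator of $(-\infty,t]$ and integrating in $t$ gives

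$$E\Lambda(H_m)\le E\Lambda(G_m^*)\le E\Lambda(G).$$

The choice $J(q)=rq^{r-1}$ gives the expected maximum of $r$ future observations.

## 4. Numerical illustrations

*Example* 4.1. We return to the experiment in which the two plans were first compared. The observations are $0.1$ and $0.05$, the prior guess is uniform on $[0,1]$ with weight $k$, the functional is the mean, and $m=300$. Thus $w=k+2$.

The exact posterior variance is $\sigma^2/(w+1)$, and both plans multiply it by $1+w/m$. The exact fourth central moment is $(6\mu_4+3w\sigma^4)/A$, and the corresponding values for the two plans follow from (3.3) and Theorem 3.2. Table 1 is computed from these formulas, without simulation.

Table 1. Percentage excess over the exact posterior central moments.

| $k$ | $\mu_4/\sigma^4$ | Variance, both plans | Fourth moment, $G_m^*$ | Fourth moment, $H_m$ |
|---|---|---|---|---|
| 0 | 1.000 | 0.67 | 1.11 | 1.34 |
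| 1 | 4.286 | 1.00 | 1.80 | 2.01 |
| 2 | 2.590 | 1.33 | 2.41 | 2.68 |
| 100 | 1.777 | 34.00 | 78.81 | 79.50 |

The table explains the agreement observed by Muliere and Secchi. It also shows that agreement between the two plans is no evidence of accuracy, since their errors in the first three moments are identical. For $k=100$ both give a standard deviation of $0.0333$, against the exact value $0.0288$.

*Example* 4.2. Let $w=m$, and let $h$ be the indicator of a set with $G_0$-probability $p$. Then $B_m$ and $D_m$ reduce to the Bernstein and Beta operators on $[0,1]$, and $\mu_4+3\sigma^4=p(1-p)$. By Theorem 3.1, $B_mD_m\psi\le D_mB_m\psi$ for every 4-convex $\psi$. For $\psi\in C^4[0,1]$, Theorem 3.2 and the intermediate value theorem give

$$(D_mB_m-B_mD_m)\psi(p)=\frac{(m-1)\,p(1-p)}{12\,m(m+1)(m+2)(m+3)}\;\psi^{(4)}(\eta)$$

for some $\eta\in[0,1]$. This answers the question of Lupaş (1995) on $C^4[0,1]$ with the best possible constant, for every $m$ and every $p$.

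## References

Acu, A. M. and Raşa, I. (2016). New estimates for the differences of positive linear operators, *Numer. Algorithms*, **73**, 775–789.

Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes, *Ann. Statist.*, **1**, 353–355.

Catalano, M. and Lavenant, H. (2024). Hierarchical integral probability metrics: a distance on random probability measures with low sample complexity, arXiv:2402.00423.

Denuit, M., Lefèvre, C. and Shaked, M. (1998). The s-convex orders among real random variables, with applications, *Math. Inequal. Appl.*, **1**, 585–613.

Dong, R., Goldschmidt, C. and Martin, J. B. (2006). Coagulation–fragmentation duality, Poisson–Dirichlet distributions and random recursive trees, *Ann. Appl. Probab.*, **16**, 1733–1750.

Efron, B. (1979). Bootstrap methods: another look at the jackknife, *Ann. Statist.*, **7**, 1–26.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems, *Ann. Statist.*, **1**, 209–230.

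Gonska, H., Piţul, P. and Raşa, I. (2006). On differences of positive linear operators, *Carpathian J. Math.*, **22**, 65–78.

Hjort, N. L. (1991). Bayesian and empirical Bayesian bootstrapping, Report, University of Oslo; arXiv:2605.11677.

Ishwaran, H. and Zarepour, M. (2002). Exact and approximate sum representations for the Dirichlet process, *Canad. J. Statist.*, **30**, 269–283.

Letac, G. and Piccioni, M. (2018). Dirichlet curves, convex order and Cauchy distribution, *Bernoulli*, **24**, 1–29.

Lijoi, A., Prünster, I. and Rigon, T. (2020). The Pitman–Yor multinomial process for mixture modelling, *Biometrika*, **107**, 891–906.

Lo, A. Y. (1988). A Bayesian bootstrap for a finite population, *Ann. Statist.*, **16**, 1684–1695.

Lupaş, A. (1995). The approximation by means of some linear positive operators, *Approximation Theory* (eds. M. W. Müller *et al.*), 201–227, Akademie-Verlag, Berlin.

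Muliere, P. and Secchi, P. (1996). Bayesian nonparametric predictive inference and bootstrap techniques, *Ann. Inst. Statist. Math.*, **48**, 663–673.

Popoviciu, T. (1945). *Les Fonctions Convexes*, Hermann, Paris.

Rubin, D. B. (1981). The Bayesian bootstrap, *Ann. Statist.*, **9**, 130–134.
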